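# The asymmetric VPN tree problem: how many clients must a cutting plane involve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every inequality used by Diarrassouba, Liguori and Mahjoub for the asymmetric VPN tree polytope involves at most one client. We study the relaxation formed by the assignment equations and *all* valid inequalities that involve at most $j$ clients, with no restriction on the router and edge variables. Let $n$ be the number of nodes and $\rho\ge1$ the ratio of the larger to the smaller of the total sending and receiving thresholds. For $j=1$, the worst-case integrality gap is $\Omega(n)$, even when $\rho=1$. For $j=2$, a single polynomially separable class gives a gap of at most $\min\{(1+\rho)/2,4\}$, so the relaxation is exact on balanced instances. Our main result is that, for $\rho$ bounded away from $1$, $j\ge2$, $\rho,j\le n^{1/40}$ and large $n$, the worst-case gap is
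$$1+\Theta\Big(\min\Big\{1,\sqrt{\rho\log n/j}\Big\}\Big).$$
In this range, and for small $\epsilon$, inequalities on $\Theta(\rho\log n/\epsilon^2)$ clients are therefore necessary and sufficient for a gap of $1+\epsilon$.

*Keywords:* Asymmetric VPN tree, valid inequality, sparse closure, integrality gap.

## 1 Introduction

A virtual private network (VPN) connects a set $P$ of clients through a connected graph $G=(V,E)$ of routers. Each client $p$ is linked to one router $r_p$. In the hose model of Duffield *et al.* [1], client $p$ sends at most $b_p^+$ and receives at most $b_p^-$ units of traffic. The *Asymmetric VPN Tree Problem* (AVPNTP) asks for a tree spanning the clients that supports all such traffic with the least total bandwidth.

Assume that $B^+=\sum_p b_p^+$ and $B^-=\sum_p b_p^-$ are positive. Let $\hat B$ be the smaller of the two, and call $\rho=\max\{B^+,B^-\}/\hat B$ the *imbalance*. The problem is NP-hard, as shown by Gupta *et al.* [2]. Italiano *et al.* [3] proved that it is polynomial in the *balanced* case $\rho=1$.

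Diarrassouba, Liguori and Mahjoub [4] studied a polytope for the AVPNTP, used it in a Branch-and-Cut algorithm, and proposed looking for further valid inequalities. None of their inequalities contains assignment variables of two different clients. In this paper, we ask how many clients new inequalities have to involve in order to guarantee a good bound. We find three regimes on networks with $n$ nodes.

- All one-client inequalities together can leave a gap of order $n$.
- Two clients give the exact value on balanced instances, and a gap of at most $4$ on all instances.
- Beyond two clients, the worst-case relative error improves by at most a constant factor until about $\rho\log n$ clients are allowed. From then on, with $j$ clients, it is of order $\sqrt{\rho\log n/j}$.

The last statement is proved for $\rho$ bounded away from $1$, for $\rho,j\le n^{1/40}$, and for large $n$.

The AVPNTP is an unrooted single-sink rent-or-buy problem, and hence a case of connected facility location. For the rooted cut relaxation, Swamy and Kumar [5] proved a gap of at most $4.55$. Williamson and van Zuylen [6] obtained $4$ from the sampling algorithm of Gupta, Kumar and Roughgarden [7], and our bound of $4$ adapts their argument. Eisenbrand *et al.* [8] gave an approximation scheme that covers constant $\rho$, by enumerating a few nodes of an optimal solution. Formulations and facets for connected facility location are studied in [9,10]. To our knowledge, no earlier work determines what all inequalities on a given number of clients can achieve for these problems.

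The closest question is that of Dey, Molinaro and Wang [11], who consider cuts with few nonzero coefficients. They bound the Euclidean error for general polytopes, and match the bound up to logarithmic factors on random polytopes. In [12] they treat cuts confined to one scenario of a stochastic program, which is analogous to our case $j=1$. The quantity $k\log n/\epsilon^2$ is also the optimal size of $k$-median coresets in finite metrics [13,14], and our upper bound uses coreset techniques. Lower bounds for coresets only concern reweighted objective functions, whereas ours must handle inequalities with arbitrary coefficients.

Section 2 recalls the formulation and states the main theorem. Section 3 treats one, two and many clients in turn. Section 4 constructs the hard instances, and Section 5 concludes.

We use the following notation. For $W\subseteq V$, $E(W)$ is the set of edges inside $W$ and $\delta(W)$ is the set of edges leaving it. For a vector $z$ and an index set $F$, $z(F)=\sum_{e\in F}z_e$. The hop distance is $d$, so $d(p,v)=1+d(r_p,v)$, and $d(p,U)=\min_{v\in U}d(p,v)$. Square brackets around a statement denote its indicator.

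We also use two standard tail bounds. By *Hoeffding's inequality*, the average of $t$ independent variables with values in an interval of length $R$ deviates from its mean by more than $\lambda$, in a given direction, with probability at most $e^{-2t\lambda^2/R^2}$. By *Chernoff's inequality*, a sum of independent $[0,1]$-valued variables with total mean $\mu$ is below $(1-\lambda)\mu$ with probability at most $e^{-\lambda^2\mu/2}$, and above $2\mu$ with probability at most $e^{-\mu/3}$.

## 2 AVPNTP formulation

We use the core set model of [2], as stated in [4], with all costs divided by $\hat B$. Put
$$w_p=\frac{b_p^++b_p^-}{\hat B},\qquad \kappa=\sum_{p\in P}w_p=1+\rho .$$
A *core set* is a nonempty $S\subseteq V$ that induces a connected subgraph. Its cost is
$$C(S)=|S|-1+\sum_{p\in P}w_p\,d(p,S), \tag{1}$$
and $\mathrm{OPT}$ is the least cost of a core set.

A *solution* is a $0/1$ vector $(x,y,z)$ with two properties. First, $(y,z)$ is the node and edge incidence vector of a connected subgraph of $G$. Second, the variables $x_{pv}$ assign each client to one or more nodes of this subgraph. The polytope $Q(H)$ of [4] is the convex hull of the solutions, where $H$ denotes $G$ together with the assignment arcs. The objective is to minimize
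$$c(x,z)=z(E)+\sum_{p\in P}w_p\sum_{v\in V}d(p,v)\,x_{pv}. \tag{2}$$
Some optimal solution satisfies the *assignment equations*
$$x_p(V)=1,\qquad \forall\,p\in P. \tag{3}$$

An inequality *involves* client $p$ if some $x_{pv}$ has a nonzero coefficient in it. For $j\ge1$, let $Q_j(H)$ be the set of points that satisfy (3) and every valid inequality for $Q(H)$ involving at most $j$ clients. Let $\mathrm{LP}_j$ be the minimum of (2) over $Q_j(H)$. Finally, let $\gamma_j(n,\rho)$ be the supremum of $\mathrm{OPT}/\mathrm{LP}_j$ over instances with $|V|+|P|\le n$ and imbalance at most $\rho$.

**Theorem 2.1** *There are absolute constants $c_1,c_2>0$ and $n_0$ such that the following hold.*

*(i) For $n\ge13$, $\gamma_1(n,1)\ge n/36$.*

*(ii) For $n\ge 2$, $j\ge2$ and $\rho\ge1$,*
$$\gamma_j(n,\rho)\le\min\left\{\frac{1+\rho}2,\ 4,\ 1+c_2\sqrt{\frac{\rho\ln n}{j}}\right\}.$$

*(iii) For $n\ge n_0$, $2\le j\le n^{1/40}$ and $1<\rho\le n^{1/40}$,*
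$$\gamma_j(n,\rho)\ge1+c_1\,\frac{\rho-1}{\rho}\,\min\left\{1,\sqrt{\frac{\rho\ln n}{j}}\right\}.$$

Within the range of (iii), the two bounds on $\gamma_j-1$ agree up to a constant factor whenever $\rho$ is bounded away from $1$. They also agree for every $\rho>1$ when $j\le\rho\ln n$.

**Corollary 2.2** *Fix $\rho_0>1$. There is $\epsilon_0>0$ such that, if $\rho\ge\rho_0$, $0<\epsilon\le\epsilon_0$, $n\ge n_0$ and $\rho\ln n/\epsilon^2\le n^{1/40}$, then the least $j$ with $\gamma_j(n,\rho)\le1+\epsilon$ is $\Theta(\rho\ln n/\epsilon^2)$. The constants depend only on $\rho_0$.*

**Proof.** The upper bound follows from (ii). For the lower bound, let $c'=\min\{1,c_1(\rho_0-1)/\rho_0\}$ and $\epsilon_0=c'/4$. For $j=\lfloor c'^2\rho\ln n/(4\epsilon^2)\rfloor$, part (iii) gives $\gamma_j\ge1+2\epsilon$. The claim follows because $\gamma_j$ is nonincreasing in $j$. □

Both lower bounds in Theorem 2.1 use the next criterion.

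**Lemma 2.3** *Let $(x,y,z)$ satisfy (3). Suppose that, for each $J\subseteq P$ with $|J|\le j$, there is a random solution whose expectation agrees with $(x,y,z)$ on $y$, on $z$, and on $x_p$ for all $p\in J$. Then $(x,y,z)\in Q_j(H)$.*

**Proof.** A valid inequality holds for the expectation of a random solution. If it involves only clients of $J$, its left-hand side has the same value at $(x,y,z)$. □

## 3 Polyhedral analysis

### 3.1 One-client inequalities

The relaxation of [4], including its tree lower bound, degree-one assignment and spanning tree inequalities, contains $Q_1(H)$. The following gap therefore applies to it as well.

**Theorem 3.1** *For every integer $s\ge4$, there is a balanced instance with $3s+1$ nodes such that $\mathrm{OPT}\ge s+2$ and $\mathrm{LP}_1\le12$.*

**Proof.** Take two complete graphs $K^1,K^2$ on $s$ nodes each, and join them by a path with $s$ edges. Attach client $p_i$ to the end of the path in $K^i$. Set $b^+_{p_1}=b^-_{p_2}=1$, and set the other thresholds to zero. Every core set costs at least $d(p_1,p_2)=s+2$.

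Let $\eta=2/(s+3)$. Define a random connected subgraph $T_1$ to be

- a uniform spanning tree of $K^2$, with probability $\eta$;
- a uniform connected spanning subgraph of $K^1$ with $2(s-1)$ edges, with probability $\eta/2$;
- a uniform single node of $K^1$, with probability $s\eta/2$.

In both cliques, each node belongs to $T_1$ with probability $\eta$, and each edge with probability $2\eta/s$. Exchanging the cliques thus gives a random subgraph $T_2$ with the same expected incidence vector $(y,z)$.

Let $x_{p_i}$ be the distribution of the node of $T_i$ nearest to $p_i$. By Lemma 2.3, $(x,y,z)\in Q_1(H)$. We have $z(E)=2\eta(s-1)\le4$, and each client contributes at most $2+\eta(s+1)\le4$ to (2). □

Taking $s=\lfloor(n-1)/3\rfloor$ proves Theorem 2.1(i).

### 3.2 Client-pair cut inequalities

The following inequalities are valid for $Q(H)$:
$$z(\delta(W))+x_p(V\setminus W)+x_q(W)\ge1,\qquad\forall\,W\subseteq V,\ p,q\in P,\ p\ne q. \tag{4}$$
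Indeed, if both assignment terms vanish in a solution, its subgraph has nodes on both sides of the cut. They can be separated by one minimum cut computation for each ordered pair of clients. Cuts that mix assignment and edge variables are common in connected facility location [9,10], and we claim no novelty for (4) itself.

**Theorem 3.2** *If $x,z\ge0$ satisfy (3) and (4), then*
$$\mathrm{OPT}\le\min\{(1+\rho)/2,\,4\}\;c(x,z).$$

**Proof.** Let $\alpha=c(x,z)-z(E)$ be the assignment cost. Random clients are drawn independently with probabilities $w_p/\kappa$.

*The factor $(1+\rho)/2$.* By (3) and (4), $x_p(W)-x_q(W)\le z(\delta(W))$, which is also true for $p=q$. Integrating over the level sets of a function $\varphi:V\to\mathbb R$ gives
$$\sum_{v\in V}\varphi(v)(x_{pv}-x_{qv})\le\sum_{uv\in E}|\varphi(u)-\varphi(v)|\,z_{uv}. \tag{5}$$
Apply (5) to random $p,q$ with $\varphi=d(q,\cdot)-d(p,\cdot)$. For every $v$, we have $\mathbb E\,d(q,v)=C(\{v\})/\kappa\ge\mathrm{OPT}/\kappa$. Hence the expected left-hand side is at least $2(\mathrm{OPT}-\alpha)/\kappa$.

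For an edge $uv$, the quantity $\varphi(u)-\varphi(v)$ is the difference of two independent copies of a variable in $[-1,1]$. If $F$ is the distribution function of that variable, then
$$\mathbb E|\varphi(u)-\varphi(v)|=\int_{-1}^12F(t)(1-F(t))\,dt\le1.$$
Therefore $\mathrm{OPT}\le\alpha+\frac\kappa2z(E)\le\frac\kappa2c(x,z)$.

*The factor $4$.* We follow [6,7] and use a theorem of Goemans and Bertsimas [15]. If $u\in\mathbb R_+^E$ satisfies $u(\delta(W))\ge1$ for every cut separating a set $R\subseteq V$, then a minimum spanning tree of $R$ in the metric $d$ has length at most $2(1-1/|R|)u(E)$.

For $|R|\ge2$, root this tree at an end of its shortest edge. The distances from the nodes of $R$ to their nearest neighbours in $R$ sum to at most the length of the tree plus that of this edge. This is at most $2u(E)$.

Now let $R$ be the set of routers of a list of $\ell$ random clients. Obtain $u$ from $z$ by adding $x_{pv}$ along a shortest path from $r_p$ to $v$, for each listed $p$ and each $v$. By (4), $u$ satisfies the cut condition. Moreover, $\mathbb E\,u(E)=z(E)+\ell\alpha'/\kappa$, where $\alpha'=\alpha-\kappa$.

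Take $\ell=\lfloor\kappa\rfloor$, and let $S$ be the core set obtained by realizing the spanning tree of $R$ with shortest paths. Then $\mathbb E(|S|-1)\le2(z(E)+\alpha')$. Next, apply the nearest neighbour bound to a list of $\ell+1$ clients, in which entries with a repeated router contribute zero. By symmetry among the entries,
$$\mathbb E\sum_pw_p\,d(r_p,S)\le\frac{2\kappa}{\ell+1}\Big(z(E)+\frac{(\ell+1)\alpha'}\kappa\Big)\le2(z(E)+\alpha').$$
Thus $\mathrm{OPT}\le\kappa+4(z(E)+\alpha')\le4c(x,z)$. □

In particular, (3) and (4) give the exact value of every balanced instance, without a root or auxiliary variables.

**Remark 3.3** The gap in Theorem 3.1 is caused by the cycles that $Q(H)$ allows. The first formulation of [4] requires a tree and a single assignment per client. Its solutions satisfy $z(E)=y(V)-1$ and the one-client inequalities $x_p(W)+z(E(W))\le y(W)$. Adding these for $(p,W)$ and $(q,V\setminus W)$, and using the equations, gives (4).

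### 3.3 Sampled cost inequalities

For $\tilde w\in\mathbb R_+^P$, let $\tilde C$ be the cost (1) with weights $\tilde w$. The inequality
$$z(E)+\sum_{p\in P}\tilde w_p\sum_{v\in V}d(p,v)\,x_{pv}\ \ge\ \min_{S\text{ core set}}\tilde C(S) \tag{6}$$
is valid for $Q(H)$ and involves only the support of $\tilde w$. We shall average (6) over random weights of small support, as in the sampling bounds of stochastic programming [16].

Write $f(U)=\sum_pw_p\,d(p,U)$ for nonempty $U\subseteq V$. As in [8], we approximate a core set by nodes spaced along a tour.

**Lemma 3.4** *Let $S$ be a core set, $t=|S|-1$, and $\ell\ge1$ an integer. There is a set $U\subseteq S$ with $1\le|U|\le\ell$, called an $\ell$-net, such that*
$$0\le d(p,U)-d(p,S)\le2t/\ell,\qquad\forall\,p\in P.$$
*If $\ell\ge\kappa$, then $f(U)\le2C(S)$.*

**Proof.** A closed walk of length $2t$ inside $S$ visits all its nodes. Cut it into $\ell$ arcs of equal length, and choose a node from each arc that contains one. Every node of $S$ is within distance $2t/\ell$ of a chosen node. If $\ell\ge\kappa$, then $f(U)\le f(S)+2t\le2C(S)$. □

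**Theorem 3.5** *Let $|V|+|P|\le n$, $j\ge2$, $k=\lceil\kappa\rceil$ and $\sigma=\sqrt{k\ln n/j}$. Then $\mathrm{LP}_j\ge(1-100\sigma)\mathrm{OPT}$.*

**Proof.** We may assume $\sigma<1/100$. We may also assume $j<|P|$, since otherwise $\mathrm{LP}_j=\mathrm{OPT}$. Clients of weight zero are ignored below.

Let $U^*$ be a $k$-net of an optimal core set, and let $u(p)$ be a node of $U^*$ nearest to $p$. The sets $P_u=\{p:u(p)=u\}$ form $k'\le k$ nonempty clusters. We use importance sampling of the kind in [13], with probabilities
$$\pi_p=\frac{w_p}3\left(\frac1\kappa+\frac{d(p,U^*)}{f(U^*)}+\frac1{k'\,w(P_{u(p)})}\right).$$
Starting from $\tilde w=0$, draw $j$ clients independently from $\pi$, and add $w_p/(j\pi_p)$ to $\tilde w_p$ each time $p$ is drawn. Then $\mathbb E\tilde w=w$, and (6) involves at most $j$ clients.

For $\varphi:P\to\mathbb R$, put $\Delta(\varphi)=\sum_p(\tilde w_p-w_p)\varphi(p)$. If $|\varphi(p)|w_p/\pi_p\le R$ for all $p$, Hoeffding's inequality gives
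$$\Pr\Big(\Delta(\varphi)<-R\sqrt{2\tau/j}\Big)\le e^{-\tau}. \tag{7}$$
Consider the following three events, in which $U$ and $U'$ range over nonempty sets of routers.

(a) *For every cluster, $\tilde w(P_u)\ge(1-5\sigma)w(P_u)$.* On $P_u$ we have $w_p/\pi_p\le3k\,w(P_u)$. By Chernoff's inequality, this event fails with probability at most $n\exp(-25\sigma^2j/(6k))\le n^{-3}$.

(b) *For $|U|\le k$, the function $\varphi_U(p)=d(p,U)-d(u(p),U)$ satisfies $\Delta(\varphi_U)\ge-6\sigma f(U^*)$.* Since $|\varphi_U(p)|\le d(p,U^*)$, we can use (7) with $R=3f(U^*)$ and $\tau=2k\ln n$. There are at most $n^k$ sets $U$, so the failure probability is at most $n^{-k}$.

(c) *For $i\ge0$, $|U|\le2^ik$ and $|U'|\le2^{i+1}k$, the function $\varphi=d(\cdot,U')-d(\cdot,U)$ satisfies $\Delta(\varphi)\ge-9k\,2^{i/2}\sigma\|\varphi\|_\infty$.* Use (7) with $R=3k\|\varphi\|_\infty$ and $\tau=4\cdot2^ik\ln n$. There are at most $n^{3\cdot2^ik}$ pairs for each $i$, so the failure probability is at most $\sum_in^{-2^ik}\le2n^{-k}$.

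As $k\ge2$ and $j<n$, all three events hold with probability at least $1-4n^{-2}\ge1-\sigma$. Suppose that they hold, and let $S$ be any core set, with $t=|S|-1$. Choose a $2^ik$-net $U_i$ of $S$ for each $i\ge0$. Then
$$d(p,S)=d(u(p),U_0)+\varphi_{U_0}(p)+\sum_{i\ge0}\big(d(p,U_{i+1})-d(p,U_i)\big).$$
The sum is finite because distances are integers. We bound $\Delta$ on each part, using that $f(U_0)$ and $f(U^*)$ are at most $2C(S)$.

By (a) and the triangle inequality, the first part contributes at least $-5\sigma(f(U^*)+f(U_0))\ge-20\sigma C(S)$. By (b), the second contributes at least $-12\sigma C(S)$. The $i$-th term of the sum has absolute value at most $2t/(2^ik)$. By (c), the sum therefore contributes at least
$$-18\sigma t\sum_{i\ge0}2^{-i/2}\ge-62\sigma C(S).$$
Hence $\tilde C(S)\ge(1-94\sigma)C(S)$ for all core sets at once.

The right-hand side of (6) is always nonnegative, so its expectation is at least $(1-\sigma)(1-94\sigma)\mathrm{OPT}$. Every point of $Q_j(H)$ satisfies (6) for every sample, and the expected left-hand side is $c(x,z)$. □

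If $\sigma\le1/200$, Theorem 3.5 bounds the gap by $1+200\sigma$. Otherwise, Theorem 3.2 bounds it by $4\le1+600\sigma$. Since $k\le3\rho$, the two theorems prove Theorem 2.1(ii).

## 4 Hard instances

We now prove Theorem 2.1(iii). As in reductions from covering to facility location [17], a core set will choose one set of clients from each of several families, and pay for the clients left uncovered.

No choice will cover many more clients than a random one. However, for any $j$ given clients, the choices can be correlated so that these clients are covered more often, while each choice remains uniform. The correlation comes from selecting members of a random family according to a likelihood ratio, a device known as soft covering in information theory [18].

Fix $n,j,\rho$ as in (iii), and put
$$N=\lceil\sqrt n\,\rceil,\qquad\Lambda=\frac{\rho-1}3,\qquad g=1+\lfloor\Lambda\rfloor,\qquad\beta=\frac1{2g},\qquad\zeta=N^{-1/10},$$
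$$\varepsilon=\min\left\{\frac12,\sqrt{\frac{g\ln N}{10j}}\right\},\qquad\beta'=(1+\varepsilon)\beta,\qquad m=\left\lceil\frac{2\cdot10^4\,g\ln N}{\varepsilon^2}\right\rceil.$$
We have $g,j\le N^{1/20}$. For sufficiently large $n_0$, it follows that $\varepsilon\ge N^{-1/40}$ and
$$m\le N^{1/10},\qquad9g\zeta\le\varepsilon/100,\qquad1/m\le\varepsilon/100. \tag{8}$$

### 4.1 A random set system

Let $L$ be a set of $m$ elements. We define sets $A_{ia}\subseteq L$ for $1\le i\le2g$ and $1\le a\le N$ by the following independent choices.

- For each $a$ and each $p\in L$, draw $i$ uniformly from $\{1,\dots,2g\}$, and put $p$ in $A_{ia}$ if $i\le g$.
- For each $i>g$, each $a$ and each $p\in L$, put $p$ in $A_{ia}$ with probability $\beta$.

The sets $A_{1a},\dots,A_{ga}$ are disjoint. Their union $Z_a$ is a uniformly random subset of $L$.

For $J\subseteq L$ with $|J|\le j$, and for $Z,Y\subseteq L$, define
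$$\psi_J(Z,Y)=\prod_{p\in J}\left(1+\varepsilon\,\big(1-2[p\in Z]\big)\,\frac{[p\in Y]-\beta}{1-\beta}\right)>0.$$
This weight favours sets $Y$ that contain elements of $J$ missed by $Z$. Let $\mathbf Z$ and $\mathbf Y$ be independent random subsets of $L$, containing each element independently with probability $1/2$ and $\beta$, respectively. Computing factor by factor gives, for all fixed $Z$ and $Y$,
$$\begin{aligned}
&\mathbb E\,\psi_J(Z,\mathbf Y)=\mathbb E\,\psi_J(\mathbf Z,Y)=1,\\
&\mathbb E\big(\psi_J(Z,\mathbf Y)\,[p\in\mathbf Y]\big)\le\beta' &&(p\in J),\\
&\mathbb E\big(\psi_J(\mathbf Z,Y)\,[p\notin\mathbf Z]\big)=(1+\varepsilon)/2 &&(p\in J\cap Y),
\end{aligned} \tag{9}$$
and
$$\mathbb E\,\psi_J(Z,\mathbf Y)^2=\Big(1+\frac{\varepsilon^2\beta}{1-\beta}\Big)^{|J|}\le e^{\varepsilon^2j/g}\le N^{1/10}. \tag{10}$$

Let $\bar\psi_J=\min\{\psi_J,N^{3/10}\}$. Call $Y$ *$J$-bad* if $\mathbb E(\psi_J-\bar\psi_J)(\mathbf Z,Y)>\zeta$. Since $\psi_J-\bar\psi_J\le N^{-3/10}\psi_J^2$, inequality (10) gives $\mathbb E(\psi_J-\bar\psi_J)(\mathbf Z,\mathbf Y)\le\zeta^2$. By Markov's inequality, $\mathbf Y$ is $J$-bad with probability at most $\zeta$.

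**Lemma 4.1** *With positive probability, all of the following hold.*

*(a) Every $A_{ia}$ has at most $m/g$ elements.*

*(b) Every union $A_{1,a_1}\cup\dots\cup A_{2g,a_{2g}}$ misses at least a fraction $\frac12(1-\beta)^g-\varepsilon/100$ of $L$.*

*(c) For every $i$ and $p$, at least $(\beta-\zeta)N$ indices $a$ satisfy $p\in A_{ia}$.*

*Moreover, for every $J\subseteq L$ with $|J|\le j$:*

*(d) For $i>g$, the set $A_{ib}$ is $J$-bad for at most $2\zeta N$ indices $b$.*

*(e) For $i>g$ and $Z\subseteq L$,*
$$\frac1N\sum_b\bar\psi_J(Z,A_{ib})\le1+\zeta,\qquad\frac1N\sum_{b:\,p\in A_{ib}}\bar\psi_J(Z,A_{ib})\le\beta'+\zeta\quad(p\in J).$$

*(f) For $Y\subseteq L$, $\frac1N\sum_a\bar\psi_J(Z_a,Y)\le1+\zeta$. If $Y$ is not $J$-bad and $p\in J\cap Y$, then*
$$\frac1N\sum_{a:\,p\notin Z_a}\bar\psi_J(Z_a,Y)\ge\frac{1+\varepsilon}2-2\zeta.$$

**Proof.** By Chernoff's inequality, (a) fails with probability at most $2gNe^{-\beta m/3}=o(1)$.

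For (b), fix the indices. An element lies in one of the first $g$ sets with probability at most $g\beta=1/2$. It is therefore missed by the union with probability at least $\frac12(1-\beta)^g$, independently of the other elements. By Hoeffding's inequality, (b) fails with probability at most $N^{2g}\exp(-2m\varepsilon^2/10^4)\le N^{-2g}$.

Each assertion in (c)–(f) concerns an average of $N$ independent variables in $[0,N^{3/10}]$. By (9), the definition of bad sets and the bound on their probability, the assertion holds if this average is within $\zeta$ of its mean. So each assertion fails with probability at most $\exp(-2N^{1/5})$. By (8), there are only $O(gm4^m)=\exp(O(N^{1/10}))$ assertions. □

From now on, we fix sets with these properties.

### 4.2 The network

The network has a central router $o$ and $2g$ *legs*. Leg $i$ consists of an end router $s_i$ and $N$ middle routers $v_{ia}$, each adjacent to $o$ and to $s_i$. One *heavy* client of weight $1$ is attached to each $s_i$.

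Each $p\in L$ is a *light* client of weight $\Lambda/m$. It has its own router $r_p$, adjacent exactly to the routers $v_{ia}$ with $p\in A_{ia}$. We say that these routers *cover* $p$. They are at distance $2$ from $p$, while $d(p,o)=3$.

For the heavy client at $s_1$, set $b^+=1$ and $b^-=0$. For every other client, set $b^+=0$ and let $b^-$ be its weight. Then $\hat B=B^+=1$ and $B^-=2g-1+\Lambda\le\rho$. The number of nodes is $O(N^{21/20})$, which is at most $n$ for large $n_0$.

**Lemma 4.2** $\mathrm{OPT}\ge6g+\Lambda\big(2+\frac12(1-\beta)^g-\varepsilon/50\big)$.

**Proof.** Let $S$ be an optimal core set. Adding a shortest path from $S$ to $s_i$ does not increase the cost, since the heavy client at $s_i$ saves its length. We may thus assume that $S$ contains every $s_i$. It then contains a middle router of every leg.

Let $\nu$ be the number of routers $r_p$, $p\in L$, in $S$. Delete them and add $o$. The result is a core set. Each of the $\nu$ corresponding clients has a covering router in $S$, so its distance increases by one. No other distance increases. If $o\notin S$, then $\nu\ge1$, because $S$ connects different legs. The cost therefore increases by at most
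$$[o\notin S]-\nu(1-\Lambda/m)\le\Lambda/m.$$

While some leg has two selected middle routers, delete one. This saves $1$ and, by Lemma 4.1(a), adds at most $\Lambda/g\le1$ to the assignment cost. The final core set costs $6g+\Lambda(2+\xi)$, where $\xi$ is the fraction of uncovered light clients. Lemma 4.1(b) and (8) complete the proof. □

### 4.3 The fractional point

For $1\le i\le g$, put
$$\theta_i=1-7g\zeta,\qquad\theta_{g+i}=(1-7g\zeta)\,\frac{1+\varepsilon}2\,(1-\beta')^{i-1}.$$
Define $(x,y,z)$ as follows, with all unlisted coordinates equal to zero.

- Set $y_o=y_{s_i}=1$ and $y_{v_{ia}}=z_{ov_{ia}}=z_{v_{ia}s_i}=1/N$.
- Assign each heavy client fully to its router.
- For $p\in L$, set $x_{pv_{ia}}=\theta_i/N$ whenever $v_{ia}$ covers $p$, and determine $x_{po}$ by (3).

**Lemma 4.3** *The point $(x,y,z)$ belongs to $Q_j(H)$.*

**Proof.** We apply Lemma 2.3. Heavy clients will always be assigned to their own routers, so it suffices to consider $J\subseteq L$ with $|J|\le j$. Call $v_{ib}$ *bad* if $i>g$ and $A_{ib}$ is $J$-bad.

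*Step 1: a partial selection.* With probability $1-2g\zeta$, do the following. Draw $a$ uniformly, and select $v_{1a},\dots,v_{ga}$. Then, independently in each leg $i>g$, select at most one middle router, choosing each $v_{ib}$ that is not bad with probability
$$\frac{\bar\psi_J(Z_a,A_{ib})}{(1+\zeta)N}.$$
These probabilities sum to at most one by Lemma 4.1(e).

Out of the remaining probability $2g\zeta$, give $1/N$ to each bad router, and in that event select only that router. This is possible by Lemma 4.1(d). In any remaining case, select nothing.

In all cases, tentatively assign each $p\in J$ to the selected covering router in the leg of lowest index, if there is one.

*Step 2: the marginals.* Every middle router is selected with probability at most $1/N$. For a router in a leg $i>g$ that is not bad, this follows from Lemma 4.1(f). For the others it is immediate.

We claim that each $p\in J$ is tentatively assigned to each covering router $v$ with probability at least $x_{pv}$. If $v$ is bad, this probability is $1/N$. If $v$ lies in one of the first $g$ legs, it is $(1-2g\zeta)/N$, because $A_{1a},\dots,A_{ga}$ are disjoint.

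Now let $v=v_{g+i,b}$ be a router that is not bad. Given $a$, each of the legs $g+1,\dots,g+i-1$ independently covers $p$ with probability at most $\beta'+\zeta$, by Lemma 4.1(e). Summing over the indices $a$ with $p\notin Z_a$ and using Lemma 4.1(f), the probability in question is at least
$$(1-2g\zeta)\,\frac{(1+\varepsilon)/2-2\zeta}{(1+\zeta)N}\,(1-\beta'-\zeta)^{i-1}.$$
Since $\beta'\le3/4$, this is at least
$$(1-2g\zeta)(1-\zeta)(1-4\zeta)^i\;\frac{1+\varepsilon}{2N}\,(1-\beta')^{i-1}\ \ge\ \frac{\theta_{g+i}}N,$$
which proves the claim.

*Step 3: completion.* Let $e_{ia}\ge0$ be $1/N$ minus the probability that $v_{ia}$ was selected. Then $\sum_ae_{ia}$ is the probability that nothing was selected in leg $i$. In that event, select $v_{ia}$ with probability proportional to $e_{ia}$. Each leg now has exactly one selected router, and it is uniformly distributed. Joining it to $o$ and $s_i$ gives a random tree with expected incidence vector $(y,z)$.

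By the claim, we can keep each tentative assignment with a suitable probability, so that $p\in J$ is assigned to each covering router $v$ with probability exactly $x_{pv}$. Assign all remaining light clients to $o$. By (3), each $p\in J$ is assigned to $o$ with probability $x_{po}$. □

**Proof of Theorem 2.1(iii).** Summing a geometric series gives
$$\beta\sum_{i=1}^{2g}\theta_i=(1-7g\zeta)\Big(1-\tfrac12(1-\beta')^g\Big).$$
Since $\beta-\zeta=(1-2g\zeta)\beta$, Lemma 4.1(c) implies $x_{po}\le\frac12(1-\beta')^g+9g\zeta$ for all $p\in L$. The cost of our point is $6g+\frac\Lambda m\sum_{p\in L}(2+x_{po})$. By Lemma 4.3 and (8),
$$\mathrm{LP}_j\le6g+\Lambda\Big(2+\tfrac12(1-\beta')^g+\varepsilon/100\Big)\le9g.$$
Furthermore, $g\beta'\le3/4$, so
$$\tfrac12\big((1-\beta)^g-(1-\beta')^g\big)\ge\tfrac12\,g\beta\varepsilon\,(1-\beta')^{g-1}\ge\frac\varepsilon4(1-g\beta')\ge\frac\varepsilon{16}.$$
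Lemma 4.2 now gives $\mathrm{OPT}-\mathrm{LP}_j\ge\Lambda\varepsilon\big(\frac1{16}-\frac3{100}\big)\ge\Lambda\varepsilon/32$. Hence
$$\gamma_j(n,\rho)\ge1+\frac{\Lambda\varepsilon}{288g}.$$
Finally, $\Lambda/g\ge(\rho-1)/(3\rho)$. Also, $g\ge\rho/4$ and $\ln N\ge\frac12\ln n$, so $\varepsilon\ge\frac19\min\{1,\sqrt{\rho\ln n/j}\}$. This proves (iii) with $c_1=1/7776$. □

**Remark 4.4** The random solutions in Lemma 4.3 are trees with one assignment per client. The lower bound therefore also holds for all inequalities on at most $j$ clients that are valid for the tree formulation of [4].

## 5 Conclusion

We have measured the strength of valid inequalities for the AVPNTP by the number of clients that they involve. Client-pair cuts reduce a worst-case gap of order at least $n$ to a constant, and close it on balanced instances. For any fixed bound $\rho>1$ on the imbalance, no collection of inequalities on $O(\log n)$ clients each can make the worst-case gap tend to one. With $\omega(\log n)$ clients, the sampled cost inequalities do so.

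These are worst-case results, and we have not tried to make the constants or $n_0$ small. It remains to test the client-pair cuts in a Branch-and-Cut algorithm. Our bounds also leave open the dependence on $\rho-1$ when $\rho$ tends to one and $j$ is much larger than $\log n$.
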